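# Unconditional Communication Lower Bounds for the Shortest-Path Phase of Betweenness Centrality

Claude

*Autonomous unpublished manuscript*

## Abstract

Brandes-style betweenness centrality algorithms, including Maximal Frontier Betweenness Centrality (MFBC), find the distance and the number of shortest paths for every vertex pair. We bound the communication of this phase when local computation is unrestricted and results are reported for free. The bounds hold for unweighted graphs with $n$ vertices, $m\ge n$ edges, and polylogarithmic diameter.

First, suppose that each of $p$ processors has $m/\mathrm{polylog}\,n$ words of memory. Then reporting the distances requires some processor to start with or receive $\tilde\Omega(n^2/p)$ words, however the graph is encoded.

Second, suppose that the edges are partitioned into read-only, possibly replicated blocks of size $M$, and that the total workspace is $S\ge n$, with $M,S\le m/\mathrm{polylog}\,n$. Then reporting the path counts requires $\tilde\Omega(n^2\min(\sqrt{m/M},\,m/S))$ words in total, which is tight for $M\ge m/n$. In this setting, MFBC with small batches is optimal in bandwidth and latency up to polylogarithmic factors. Neither bound covers algorithms that obtain the scores without these pairwise quantities.

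## 1 Introduction

Communication limits the scalability of many parallel graph algorithms. Lower bounds show when further tuning is futile, but most of them fix the arithmetic operations and let only the schedule vary. They say nothing about algorithms that compress, recompute, or cancel.

We study this issue for betweenness centrality (BC). The MFBC algorithm of Solomonik, Besta, Vella, and Hoefler [1] runs Brandes' method [2] as a sequence of sparse matrix products over monoids. With $c$ copies of the graph on $p$ processors, each processor communicates $O(n^2/\sqrt{cp})$ words after the copies are made. On a sparse graph the total is far larger than the input, although the $m$ edges determine every word sent. A better algorithm might exploit this redundancy. We show how far any algorithm can go while still producing the output of MFBC's forward phase.

Our first result (Theorem 4) needs only distances. We construct sparse graphs on which a message much shorter than the graph conveys few more distances than it has words. Up to polylogarithmic factors, some processor must therefore either hold as many words as the whole graph, or start with or receive $n^2/p$ words.

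Our main result (Theorem 10) concerns path counts when the graph stays in place, as it does in MFBC. If the edges are partitioned into blocks of size $M$ and the total workspace is $S\ge n$, with both polylogarithmically smaller than $m$, then the total communication is
$$\tilde\Omega\Big(n^2\min\big(\sqrt{m/M},\ m/S\big)\Big).$$
The algorithm chooses the partition, and may base it on $S$ words of information about the graph. We give matching algorithms for polylogarithmic diameter and $M\ge m/n$. For $M=O(cm/p)$ and $S\le m\sqrt{c/p}$, the bound equals MFBC's cost of $n^2/\sqrt{cp}$ per processor.

The proof has two parts. A graph built from Reed–Solomon codes ensures that every large set of path counts reveals an entire hidden matrix product. A Fourier argument then shows that processors exchanging far fewer than $m$ words guess that product with exponentially small probability.

## 2 Notation, Model, Background

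We begin with notation and the machine model. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $n,\ m,\ k$ | number of vertices, bound on the number of edges, and $k=m/n$ |
| $\tau(s,v),\ \bar\sigma(s,v)$ | distance and multiplicity (number of shortest paths) |
| $\ell,\ w$ | $\ell=\lceil\log_2 n\rceil$; a word has $w=\ell^4$ bits |
| $M$ | local memory (Section 4) or block size (Section 5) |
| $S$ | total workspace |
| $W,\ Q$ | most words received by one processor; total words sent |

**Table 1: Main symbols.**

### 2.1 Graph Notation

Throughout, $n$ is sufficiently large and $n\le m\le n^2$. The class $\mathcal G(n,m)$ consists of the simple undirected unweighted graphs with $n$ vertices, at most $m$ edges, and all finite distances at most $\ell^4$. Tildes hide powers of $\ell$, which we do not optimize. Long words only strengthen a lower bound, and they let the relevant path counts fit in one word.

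We use standard Chernoff bounds, including the following form. If $Y$ is a sum of independent variables in $[0,1]$, then
$$\Pr[Y\ge y]\le 2^{-y}\qquad\text{for } y\ge 6\,\mathbb E Y. \tag{1}$$

### 2.2 Cost Model

There are $p\le n^2$ processors and at most $2^w$ time slots. Each slot belongs to a fixed ordered pair of processors. In it, the first processor may send one word to the second, make one report, or stay silent. Any synchronous algorithm with polynomially many rounds can be serialized in this way.

A processor's actions and state changes are arbitrary functions of its data, the slot number, and a shared random string. A *report* names a vertex pair and its distance or multiplicity. Reports are free and cannot be read back.

A run is correct if each pair is reported once, with the right value, by any processor and in any order. An algorithm must be correct with probability at least $1/2$ on each graph in $\mathcal G(n,m)$. Costs are worst-case. We consider two ways of storing the graph.

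**Free storage.** A processor's entire state has $M$ words. Initially, $M_0$ of them ($1\le M_0\le M$) hold an arbitrary function of the graph, and the rest are zero.

**Stationary storage.** All processors are given the same *advice*, an arbitrary $S$-word function of the graph. The advice determines a partition of all vertex pairs into *classes* and assigns one class to each processor. Several processors may share a class. A processor has read-only access to the edges in its class, called a *block*, and every block has at most $M$ edges.

The remaining state of all processors together occupies $S$ words. Formally, once the advice and random string are fixed, the joint state before each slot lies in a fixed set of size at most $2^{Sw}$. For $S\ge n$, the advice can specify any reordering of the vertices, such as one found by a graph partitioner.

### 2.3 MFBC and Earlier Lower Bounds

MFBC handles $n_b$ sources at a time on a $\sqrt{p/c}\times\sqrt{p/c}\times c$ grid. Each of the $c$ planes keeps a copy of the adjacency matrix in place. For diameter $d$, and under its load-balance assumptions, the analysis in [1, §5.3] charges each processor
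$$O\Big(\frac{n^2}{\sqrt{cp}}\Big)\text{ words}\qquad\text{and}\qquad O\Big(\frac{n}{n_b}\,d\sqrt{p/c}\,\log p\Big)\text{ messages}, \tag{2}$$
plus $O(cm/p)$ words to make the copies.

Bounds with a square-root dependence on memory are known for dense [3, 4] and sparse [5–7] matrix products. They restrict the algorithm to semiring operations, and the recent entropy-based bounds of Dinh et al. [7] explicitly exclude cancellation and recomputation. This restriction matters, since cancellation can speed up even some products with sparse output [8].

For unrestricted algorithms, we use the method of Borodin and Cook [9]: cut a run into windows and take a union bound over their starting states. Abrahamson [10] applied it to matrix products in the query model, and our term $n^2m/S$ parallels his tradeoffs. The closest precedent for Theorem 10 is the work of Beame, Tompa, and Yan [11]. They prove communication–space tradeoffs for matrix products between two parties holding one operand each. We treat many parties and a partition chosen by the algorithm, which is where the factor $\sqrt{m/M}$ arises.

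Closest to Theorem 4, Pandurangan, Robinson, and Scquizzato [12] bound communication by the information in a processor's output. They treat PageRank and triangle enumeration and suggest shortest paths as a further target. Garg et al. [13] prove data structure bounds for distances in three-layer graphs, using the fact that a large distance forces many edges to be absent. We use the same fact.

## 3 Layered Graphs as Hard Instances

Let $N$ be the largest power of two that is at most $n/\ell^6$. Let $\mu$ be the largest power of four that is at most $\min(N^2,m/\ell^2)$. Then
$$N\le\mu\le N^2\qquad\text{and}\qquad m/(4\ell^{12})\le\mu\le m/\ell^2 .$$

Both constructions have layers $0,\dots,L$, with edges between consecutive layers. Layer $0$ has $N$ sources and layer $L$ has $N$ targets. They are joined by several *channels*, whose interior vertices are disjoint. A *terminal pair* consists of a source and a target.

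To keep distances small, we add one hub per layer, adjacent to that entire layer, and join consecutive hubs. We then pad to $n$ vertices with isolated ones. All finite distances are now at most $L+2$. A source–target path of length $L$ advances at every step, so it avoids the hubs and stays in one channel.

We view a set of terminal pairs as a subset of an $N\times N$ matrix.

**Lemma 1.** *For every nonempty set $T$ of terminal pairs there is a power of two $b\le N$ such that at least $|T|/(2\ell b)$ rows each contain at least $b$ pairs of $T$.*

*Proof.* Sort the nonempty rows by the interval $[b,2b)$ containing their size. There are at most $\ell$ intervals, so one of them accounts for at least $|T|/\ell$ pairs. ∎

## 4 Distances with Free Storage

### 4.1 Expander Channels

**Intuition:** A large distance certifies that a rectangle of potential edges is empty. We want different terminal pairs to certify mostly different edges. No single rectangle shape achieves this for both a long row and a long column, so we use one channel per aspect ratio.

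**Formalism:** Put $D=3\ell^2$. We first recall the standard random construction of a lossless expander. For a bipartite graph $\Gamma$ from $[N]$ to $[N]$, write $\Gamma^i(U)$ for the $i$-fold neighborhood of $U$.

**Lemma 2.** *There are a graph $\Gamma$ with left degrees at most $D$ and a number $\theta=\Omega(\ell^{-3})$ such that $|\Gamma^i(U)|\ge\theta\min(D^i|U|,N)$ for all $U$ and all $0\le i\le\ell$.*

*Proof.* Let each left vertex choose $D$ neighbors independently, and put $N_0=\lfloor N/(6\ell D)\rfloor$. The choices of $x\le N_0$ vertices include at least $3\ell x$ repetitions with probability at most
$$\binom{Dx}{3\ell x}\Big(\frac{Dx}{N}\Big)^{3\ell x}\le\Big(\frac{e\ell Dx}{N}\Big)^{3\ell x}\le 2^{-3\ell x}.$$
There are at most $2^{\ell x}$ sets of size $x$. Hence some $\Gamma$ satisfies $|\Gamma(U)|\ge(1-1/\ell)D\min(|U|,N_0)$ for all $U$. Induction gives $|\Gamma^i(U)|\ge(1-1/\ell)^i\min(D^i|U|,N_0)$. Take $\theta=N_0/(4N)$. ∎

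Let $h$ be the largest integer with $D^h\le N^2/\mu$, so $0\le h<\ell$. Set $L=h+1$ and build channels $i=0,\dots,h$. Channel $i$ has $i$ consecutive copies of $\Gamma$ starting at the sources, and $h-i$ copies starting backward from the targets. Between its layers $i$ and $i+1$, each of the $N^2$ edges is present independently with probability $\eta=1/(10\ell D^h)$.

The construction uses $O(\ell^4N)=o(n)$ vertices and fixed edges. The expected number of random edges is at most $D\mu/10\le0.3m$. The graph therefore lies in $\mathcal G(n,m)$ with probability $1-o(1)$.

### 4.2 Far Pairs

Call a terminal pair $(s,v)$ *far* if $\tau(s,v)>L$. This holds exactly when, for every $i$, channel $i$ has no random edge in $\Gamma^i(s)\times\Gamma^{h-i}(v)$. A pair fails to be far with probability at most $\ell D^h\eta=1/10$. By Markov's inequality, at least $N^2/2$ pairs are far with probability at least $4/5$.

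**Lemma 3.** *For a fixed set $T$ of at most $\mu$ terminal pairs, the probability that all of them are far is at most $2^{-|T|/\ell^{11}}$.*

*Proof.* By Lemma 1, we may pass to a subset with $a$ rows of exactly $b$ pairs each, where $|T|/(2\ell)\le ab\le\mu$. Let $j\le h$ be maximal with $D^jb\le N$, and put $i=h-j$.

We claim that $D^ia\le DN$. This is clear if $j=h$. Otherwise $D^{j+1}b>N$, and so $D^ia\le D^h\mu/(D^jb)<DN$.

Replace the targets in each row by their image under $\Gamma^j$. By Lemma 2, the result has at least $\theta D^jab$ pairs. Each of its columns is a set $U$ of at most $a$ sources, so the claim gives $|\Gamma^i(U)|\ge\theta D^{i-1}|U|$.

Thus at least $\theta^2D^{h-1}ab$ specified edges of channel $i$ must be absent. This has probability at most $\exp(-\eta\theta^2D^{h-1}ab)=\exp(-\Omega(|T|/\ell^{10}))$. ∎

### 4.3 Communication Bound

**Theorem 4.** *Every free-storage algorithm that reports all distances on $\mathcal G(n,m)$ satisfies*
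$$\min(M,\,M_0+W)>\frac{m}{\ell^{28}}\qquad\text{or}\qquad M_0+W\ge\frac{n^2}{p\,\ell^{28}}.$$

*Proof.* Suppose that $K=\min(M,M_0+W)\le m/\ell^{28}$. Fix the random string so that the algorithm is correct on our random graph with probability at least $1/2-o(1)$.

Cut each processor's run after every $K$ words received. This gives at most $p(W/K+1)$ segments. Each starts from a state described by $K$ words: either $K=M$, or the processor has only one segment and $M_0\le K$.

The reports in a segment are determined by the processor, the first and last slots, the starting state, and the received words with their slots. There are at most $2^{7Kw}$ such descriptions.

Put $t=8Kw\ell^{11}$, and note that $t\le\mu$. By Lemma 3, the probability that some description declares at least $t$ pairs far, and is right about all of them, is at most $2^{7Kw-8Kw}=o(1)$.

Hence there is a graph on which the run is correct, at least $N^2/2$ pairs are far, and each segment reports fewer than $t$ far pairs. Therefore
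$$N^2/2\le p(W/K+1)\,t\le16\,p\,(M_0+W)\,\ell^{15}.$$
Since $N\ge n/(2\ell^6)$, the second alternative follows. ∎

## 5 Multiplicities with Stationary Storage

In this section $n\le S\le m/\ell^{60}$ and $1\le M\le m/\ell^{60}$. Put
$$g=\ell^6\big(S+\sqrt{\mu M}\big),\qquad \delta=g/100,$$
and let $t$ be the smallest power of two that is at least $\ell^6g$. Since $m\le4\ell^{12}\mu$, we have
$$g\ge\ell^6\max(N,M,S)\qquad\text{and}\qquad \ell^6g\le t\le\mu/\ell^8. \tag{3}$$
We will show that about $\mu$ words of communication yield only about $t$ multiplicities, up to powers of $\ell$.

### 5.1 Hidden Products

**Intuition:** An algorithm may work by rows, by columns, or by tiles. For each aspect ratio we prepare a matrix product with about $t$ entries, which depends on about $\mu$ random bits.

**Formalism:** A *shape* is a pair $(a,b)$ of powers of two with $ab=t$ and $a,b\le N$. There are at most $\ell$ shapes. Consider one with $a\le b$, and put $\nu=\max(b,\sqrt\mu)\le N$.

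**Lemma 5.** *There is a bipartite graph $H$ with $\nu$ vertices on each side such that:*

1. *$H$ has between $\mu/2$ and $2\mu$ edges;*
2. *its degrees are at most $6\mu/\nu$;*
3. *any set of at most $4M$ of its edges can be oriented with out-degrees at most $g/(\nu\ell^2)$.*

*Proof.* Include each edge independently with probability $\pi=\mu/\nu^2$. By (3), $\mu/\nu\ge\ell^6$, so the first two properties hold with probability $1-o(1)$. By (1) and a union bound, with probability $1-o(1)$ every set of $x$ vertices, for every $x$, spans at most $2\pi x^2+2\ell x$ edges.

Put $r_0=8\sqrt{\pi M}+8\ell$, which is at most $g/(\nu\ell^2)$. Suppose a subgraph with $x$ vertices and at most $4M$ edges has minimum degree above $r_0$. Then $x<8M/r_0$, and
$$r_0/2<2\pi x+2\ell<16\pi M/r_0+2\ell\le r_0/4,$$
a contradiction. We may therefore repeatedly remove a vertex of degree at most $r_0$, orienting its remaining edges outward. ∎

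Fix such an $H$. The *hidden product* of the shape is the integer matrix
$$Z=PXR,$$
whose factors are as follows.

- $P$ is an $a\times\nu$ matrix of random bits.
- $X$ is a $\nu\times\nu$ matrix with random bits on the edges of $H$ and zeros elsewhere.
- If $b\ge\sqrt\mu$ (the *wide* case), $R$ is the identity. Otherwise (the *narrow* case), $R$ is a $\nu\times\lceil b/\ell\rceil$ matrix of random bits.

By (3), $P$ and $R$ together contain at most $3\mu/\ell$ random bits.

For a shape with $a>b$, we transpose an independent product of shape $(b,a)$. All random bits, over all shapes, are independent and uniform. In every case $Z$ has at most $a$ rows and $b$ columns, and its entries lie in $[0,N^2]$.

### 5.2 From Products to Path Counts

**Intuition:** We treat each $Z$ as the coefficient table of a bivariate polynomial. Path counting evaluates the polynomial, and interpolation recovers it.

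**Formalism:**

**Lemma 6.** *There is a layered graph with one optional edge per random bit, present when that bit is $1$, with the following properties.*

1. *The graph always lies in $\mathcal G(n,m)$, and the multiplicity of each terminal pair fits in a word.*
2. *A fixed decoder, given any $2\ell t$ or more terminal pairs with their multiplicities, returns a shape and its hidden product.*

*Proof.* Linnik's theorem [14] states that the least prime congruent to $1$ modulo an integer $j\ge2$ is at most $j^{O(1)}$. With $j=N^2$, it gives a prime $q$ with $N^2<q\le N^{O(1)}$ and an element $\omega\in\mathbb F_q$ of order $N$.

The radix-two fast Fourier transform factors $(\omega^{ij})_{0\le i,j<N}$ into $\log_2N$ matrices with two nonzeros per row. Lift their entries to $\{0,\dots,q-1\}$, and let $F$ be their product over the integers. Number the shapes $\gamma=1,2,\dots$, pad each hidden product $Z_\gamma$ with zeros to size $N\times N$, and put $Y_\gamma=FZ_\gamma F^{\mathsf T}$. All entries of these matrices are below some integer $B=2^{O(\ell^2)}$.

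A product of nonnegative integer matrices counts paths in a layered multigraph. We build one channel for each product $(B^\gamma I)FZ_\gamma F^{\mathsf T}$, with $F$ and $Z_\gamma$ in factored form. Each random bit becomes one optional edge.

To make the graph simple, replace a fixed edge of multiplicity $x<2^j$ by a gadget of depth and size $O(j)$ that evaluates $x$ by Horner's rule. Each gadget layer has a vertex reached by one path, and two twins whose path count is the number formed by the leading bits of $x$. Joining both twins to both next twins doubles this number. Joining the first vertex to them adds one. The gadget exits through one twin.

We use equal gadget depths in corresponding factors, so all channels have the same depth $L=O(\ell^3)$. One more channel, a single path attached to all sources and all targets, gives every terminal pair distance $L$. Thus
$$\bar\sigma(s,v)=1+\sum_\gamma B^\gamma\,Y_\gamma(s,v),$$
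which has $O(\ell^3)$ bits. The construction uses $O(\ell^4N)=o(n)$ vertices and fixed edges, and at most $3\ell\mu=o(m)$ optional edges. This proves the first property.

Given at least $2\ell t$ pairs, Lemma 1 supplies $a=t/b$ rows with at least $b$ pairs each, for some shape $\gamma=(a,b)$. The base-$B$ digits of their multiplicities give
$$Y_\gamma(s,v)\equiv\sum_{i<a,\ j<b}Z_\gamma(i,j)\,(\omega^s)^i(\omega^v)^j\pmod q.$$
Interpolating along each row and then across the rows gives $Z_\gamma$ modulo $q$. Since $q>N^2$, this determines $Z_\gamma$. ∎

### 5.3 Grouping the Blocks

**Intuition:** The partition may be very irregular. Randomly merging its classes produces groups of about $g$ edges that are sparse everywhere.

**Formalism:** Fix the random string and an advice value. Call a class *heavy* if it contains more than $4M$ optional edges, whether present or not. Call the advice *admissible* if the heavy classes contain at most $\mu/\ell$ optional edges in total.

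Through the end of Section 5.4, fix admissible advice and one shape. By transposing, we may assume $a\le b$. Put $J=\lfloor\mu/g\rfloor$ and $r=\lfloor144g/\nu\rfloor$.

**Lemma 7.** *The classes can be divided into $J$ groups with the following property. Let $E_j$ be the set of edges of $H$ in the non-heavy classes of group $j$. Then $|E_j|\ge g/3$, and the vertices of $H$ can be ordered so that each has at most $r$ earlier neighbors in $E_j$.*

*Proof.* Orient the edges of $H$ in each non-heavy class by Lemma 5. Assign the classes to groups independently and uniformly.

The size $|E_j|$ has mean at least $0.4g$ and is a sum of independent terms, each at most $4M\le4g/\ell^6$. It falls below $g/3$ with probability $2^{-\Omega(\ell^6)}$.

The out-degree of a vertex in $E_j$ has mean at most $12g/\nu$ and is a sum of independent terms, each at most $g/(\nu\ell^2)$. By (1), it exceeds $72g/\nu$ with probability at most $2^{-72\ell^2}$.

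Some assignment avoids all these events. Every subgraph of $E_j$ then has average degree at most $144g/\nu$. Repeatedly removing a vertex of minimum degree, and reversing the removal order, gives the required order. ∎

From now on, matrix arithmetic is over $\mathbb F_2$. Let $\Lambda$ be a uniformly random matrix of the same size as $Z$, and put
$$\xi=P^{\mathsf T}\Lambda R^{\mathsf T},\qquad\text{so that}\qquad \langle\Lambda,PXR\rangle=\langle\xi,X\rangle.$$
Write $\xi_j$ for the restriction of $\xi$ to $E_j$.

**Lemma 8.** *Fix sets $\mathcal L_j\subseteq\mathbb F_2^{E_j}$, each of size at most $2^{4\delta}$. Over the choice of $P$, $R$, and $\Lambda$, the probability that $\xi_j\in\mathcal L_j$ for at least $J/2$ indices $j$ is at most $2^{-\delta}$.*

*Proof.* We first express $\xi$ through inner products of random vectors. Put $h=\lfloor a/(4\ell)\rfloor$. Since $a\ge t/\nu$, we have $h\ge\ell^4g/\nu$.

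In the wide case, each entry of $\xi$ is the inner product of a column of $P$ and a column of $\Lambda$.

In the narrow case, write $b'=\lceil b/\ell\rceil$, so that $h\le\min(a,b')/4$. At most $2^{h(a+b')}\le2^{ab'/2}$ matrices have rank below $h$. Hence $\Lambda$ has rank at least $h$, except with probability $2^{-ab'/2}\le2^{-g}$. Condition on such a $\Lambda$, and factor it as $\Lambda_1^{\mathsf T}\Lambda_2$ with both factors of full row rank. Each entry of $\xi$ is then the inner product of a column of $\Lambda_1P$ and a column of $\Lambda_2R^{\mathsf T}$.

In both cases, the $2\nu$ vertices of $H$ carry independent uniform vectors $z_u$ of a common dimension at least $h$, and $\xi(u,u')=\langle z_u,z_{u'}\rangle$.

Next we remove short linear dependencies. Fix an order of the vertices. Call a vertex *bad* if its vector is a sum of at most $r$ earlier vectors, allowing the empty sum. Given the earlier vectors, this has probability at most $2^{r\ell-h}\le2^{-h/2}$. The probability of at least $\nu/\ell$ bad vertices is therefore at most
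$$2^{2\nu}\,2^{-h\nu/(2\ell)}\le2^{-g}.$$

Otherwise the bad vertices touch at most $6\mu/\ell$ edges. Deleting them leaves at least $g/4$ edges in all but $O(J/\ell)$ groups. So if the event in the lemma occurs, there are an index $j$ and a vertex set $U$ such that:

- $U$ spans at least $g/4$ edges of $E_j$;
- any $r$ or fewer vertices of $U$ carry linearly independent vectors;
- $\xi_j\in\mathcal L_j$.

Fix $j$, a set $U$ with the first property, and an element $\xi^*\in\mathcal L_j$. Reveal the vectors on $U$ in the order given by Lemma 7. Whenever the earlier neighbors of a vertex carry independent vectors, its inner products with them are uniform and independent bits. The probability that the second property holds and $\xi_j=\xi^*$ is thus at most $2^{-g/4}$.

A union bound over $j$, $U$, and $\xi^*$ gives $J\,2^{2\nu+4\delta-g/4}\le2^{-g/5}$. Adding the two exceptional probabilities proves the lemma. ∎

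### 5.4 One Window of Communication

**Intuition:** Given the messages, the inputs of different groups remain independent. A group that communicates little can bias only a short list of parities of its edges. Knowing $Z$ requires knowing the parities $\langle\xi,X\rangle$, and Lemma 8 says that these avoid the lists.

**Formalism:** An *event* is a transmitted word or a report on a terminal pair. The *log* of an interval lists its events with their slots. Put $\kappa=\lfloor\mu/\ell^6\rfloor$. A log is *small* if it has at most $\kappa$ events and all reported values fit in a word. Each event then takes at most $3w$ bits, so there are at most $2^{\mu/\ell}$ small logs.

We will start the algorithm from a fixed state, whether or not the input would lead to that state. For this purpose, extend its transition functions arbitrarily to all inputs.

**Lemma 9.** *Fix an interval of slots and a joint starting state, and run the algorithm through that interval on the random graph of Lemma 6. The probability that the log is small, and that the decoder applied to its reports returns the fixed shape and its correct hidden product, is at most $3\cdot2^{-\delta}$.*

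*Proof.* Condition on the bits of all other shapes and on the bits of $X$ in heavy classes. The remaining bits are $y=(P,R)$ and $x=(x_1,\dots,x_J)$, where $x_j\in\mathbb F_2^{E_j}$. Let $y_j$ be the part of $y$ in the classes of group $j$. Assign each processor to the group of its class. For a log $\Pi$, let $\Pi_j$ list the events whose slots involve a processor of group $j$.

Given $y$, the inputs $x$ that produce $\Pi$ form a product
$$\mathcal A_1\times\dots\times\mathcal A_J,\qquad \mathcal A_j=\mathcal A_j(\Pi_j,y_j).$$
Here $\mathcal A_j$ consists of those $x_j$ for which each processor of group $j$, when fed the words in $\Pi_j$, produces exactly the events attributed to it. The product property follows by induction on the slots.

We now define the lists. For nonempty $\mathcal A\subseteq\mathbb F_2^{E_j}$, let
$$\mathrm{bias}_{\mathcal A}(\chi)=\big|\mathbb E_{x_j\in\mathcal A}(-1)^{\langle\chi,x_j\rangle}\big|.$$
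Parseval's identity gives $\sum_\chi\mathrm{bias}_{\mathcal A}(\chi)^2=2^{|E_j|}/|\mathcal A|$.

Call $(\Pi_j,y_j)$ *quiet* if $3w|\Pi_j|+|y_j|\le\delta-1$ and $\mathcal A_j$ has density at least $2^{-\delta}$. Here $|\Pi_j|$ counts events and $|y_j|$ counts bits. There are at most $2^\delta$ quiet pairs for each $j$. By Parseval's identity, each has at most $2^{3\delta}$ vectors $\chi$ of bias at least $2^{-\delta}$. Let $\mathcal L_j$ collect these vectors over all quiet pairs. Then $|\mathcal L_j|\le2^{4\delta}$, and $\mathcal L_j$ depends on neither $y$ nor $\Pi$.

Discard the pairs $(y,\Pi)$ with $\Pi$ small and $\Pr_x[\Pi\mid y]<2^{-2\mu/\ell}$. Their total probability is at most $2^{-\mu/\ell}\le2^{-\delta}$. For every remaining pair with $\Pi$ small,
$$\sum_j\log_2\frac{2^{|E_j|}}{|\mathcal A_j|}\le\frac{2\mu}{\ell},\qquad \sum_j\big(3w|\Pi_j|+|y_j|\big)\le6w\kappa+\frac{3\mu}{\ell}=O\Big(\frac\mu\ell\Big).$$
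Since $J\delta\ge\mu/200$, all but $O(J/\ell)$ groups are quiet.

Let $Z^*$ be the matrix decoded from $\Pi$, reduced modulo $2$. Fourier inversion and the product property give
$$\Pr_x[PXR=Z^*\mid y,\Pi]=\mathbb E_\Lambda\,\mathbb E_{x\mid y,\Pi}\,(-1)^{\langle\Lambda,\,PXR-Z^*\rangle}\le\mathbb E_\Lambda\prod_j\mathrm{bias}_{\mathcal A_j}(\xi_j).$$
The product is at most $2^{-\delta}$ unless $\xi_j\in\mathcal L_j$ for every quiet group. The conditional probability is therefore at most
$$2^{-\delta}+\Pr_\Lambda\big[\xi_j\in\mathcal L_j\text{ for at least }J/2\text{ indices }j\big].$$
This expression does not depend on $\Pi$. By Lemma 8, its average over $y$ is at most $2\cdot2^{-\delta}$. Adding the discarded probability completes the proof. ∎

### 5.5 Combined Bound

**Theorem 10.** *Let $n\le S\le m/\ell^{60}$ and $1\le M\le m/\ell^{60}$. Every stationary-storage algorithm that reports all multiplicities on $\mathcal G(n,m)$ has total communication*
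$$Q=\tilde\Omega\Big(n^2\min\big(\sqrt{m/M},\ m/S\big)\Big).$$

*Proof.* Draw the graph of Lemma 6. Fix the random string so that the run is correct with probability at least $1/2$.

Consider an inadmissible advice value. It can be used only on graphs in which at most a quarter of the optional edges in its heavy classes are present, because blocks have at most $M$ edges. This has probability at most $e^{-\mu/(8\ell)}$. There are $2^{Sw}$ advice values, so by (3) the actual advice is admissible with probability $1-o(1)$.

There are at most $2^{3Sw}$ choices of advice, interval, starting state, and shape. Moreover, $\delta\ge\ell^2Sw/100$. With probability $1-o(1)$, the event of Lemma 9 thus occurs for none of the choices with admissible advice.

Fix a graph with both properties on which the run is correct. Cut the run into windows of $\kappa$ events, the last possibly shorter. Every window has a small log. By Lemma 6, each contains fewer than $2\ell t$ reports on terminal pairs, since otherwise the decoder would succeed.

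The run has at most $Q+N^2$ events, so
$$N^2\le2\ell t\Big(\frac{Q+N^2}{\kappa}+1\Big).$$
By (3), $2\ell t\le\kappa/4\le N^2/4$. It follows that
$$Q\ge\frac{N^2\kappa}{4\ell t}=\tilde\Omega\Big(\frac{n^2m}{S+\sqrt{mM}}\Big).\qquad∎$$

Two standard schedules attain this bound.

**Proposition 11.** *Let $m/n\le M\le m$ and $n\le S\le m$. There is a stationary-storage algorithm for $\mathcal G(n,m)$ with $O(m/M)$ processors, blocks of size $M$, and advice and workspace $\tilde O(S)$ that reports all distances and multiplicities with $Q=\tilde O(n^2\min(\sqrt{m/M},\,m/S))$.*

*Proof.* Put $K=m/M\le n$ and split the vertices into $\lceil\sqrt K\rceil$ nearly equal ranges. For each unordered pair of ranges, possibly equal, list its vertex pairs and cut the list after every $M$ edges. This gives $O(K)$ classes, described by $O(K)$ words of advice. Each class touches $O(n/\sqrt K)$ vertices.

One processor coordinates breadth-first searches that count paths. On $\mathcal G(n,m)$, a search has $\tilde O(1)$ levels and each count takes $\tilde O(1)$ words.

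In the first schedule, the coordinator handles one source at a time. At each level it visits the blocks in turn, sends the frontier on their vertices, and receives their partial sums. This costs $\tilde O(n\sqrt K)$ per source.

In the second schedule, it handles $\lfloor S/n\rfloor$ sources at a time, and all edges are streamed to it once per level. This costs $\tilde O(m)$ for each of $O(n^2/S)$ batches. We use the cheaper schedule. ∎

## 6 Consequences for MFBC

### 6.1 Discussion on Bandwidth and Latency

Dividing the bound of Theorem 10 among the processors gives the following.

**Corollary 12.** *Let $p/c\ge\ell^{120}$, $M=O(cm/p)$, and $n\le S\le m\sqrt{c/p}$. In every stationary-storage algorithm that reports all multiplicities on $\mathcal G(n,m)$, some processor sends $\tilde\Omega(n^2/\sqrt{cp})$ words. If messages have $\tilde O(S/p)$ words, that processor sends $\tilde\Omega((n^2/S)\sqrt{p/c})$ messages.*

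MFBC fits this model when rows and columns use the same vertex ranges, with matrix blocks $(i,j)$ and $(j,i)$ forming one class. Its workspace is $S=\tilde O(nn_b)$. For batches with $n_b\le k\sqrt{c/p}/\mathrm{polylog}\,n$, the corollary matches both terms of (2) up to polylogarithmic factors. The smallest batch that gives a source to every step on every plane has size $\sqrt{cp}$. Such batches therefore exist once $k\ge p\cdot\mathrm{polylog}\,n$.

The authors of [1] raise the possibility that a different sparse multiplication routine could lower the latency. In this range, with the same storage and message size, none can gain more than a polylogarithmic factor.

### 6.2 Discussion on Scalability

Suppose the input starts evenly distributed, so $M_0=O(m/p)$. Suppose also that $p\ge\ell^{29}$ and $m\le n^2/\ell^{29}$. Theorem 4 then gives
$$W=\tilde\Omega\big(\min(m,\ n^2/p)\big)$$
for every memory size. If $M=cm/p\le m/\ell^{28}$, it gives $W=\tilde\Omega(n^2/p)$. A message has at most $M$ words, so some processor receives $\tilde\Omega(n^2/(cm))$ messages. This is the number of batches in MFBC, and so that factor in its latency is unavoidable.

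The analysis in [1] gives $n\sqrt m/p^{2/3}$ as the minimum over $c$ of $n^2/\sqrt{cp}+cm/p$. Balancing the two terms actually gives $n^{4/3}m^{1/3}/p^{2/3}$. Theorem 4 shows that no algorithm reporting distances attains the smaller expression at all densities. For $m=n^2/p$ and $p=\sqrt n$, that expression is $n^2/p^{7/6}$, while the lower bound is $\tilde\Omega(n^2/p)$.

### 6.3 Discussion on Scope

Theorem 10 does not cover MFBC's largest batch, $n_b=cm/n$. There only Theorem 4 applies, and our results leave a gap between $n^2/p$ and $n^2/\sqrt{cp}$. Theorem 10 also excludes partially overlapping blocks, such as storing each edge with both of its endpoints. Theorem 4 allows them.

Both theorems concern pairwise outputs. Extending Theorem 4 to the $n$ scores alone meets a barrier of the kind identified by Drucker, Kuhn, and Oshman [15]. A Boolean circuit of size $C$ can be evaluated with $\tilde O(1+C/p)$ words of memory and communication per processor. With $m=p=n$, such an extension would therefore give a nearly quadratic circuit lower bound for BC.

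## 7 Conclusion

The distances and path counts of a sparse graph are highly redundant, but processors with limited memory cannot in general exploit this. Reporting distances costs nearly as much as moving the distance matrix, unless processors can store nearly the whole graph or begin with that much data. With stationary blocks and limited workspace, the cost of reporting path counts is determined up to polylogarithmic factors. In the range of Corollary 12, MFBC's monoid products attain it, and no other form of local computation does asymptotically better beyond those factors.

## References

[1] E. Solomonik, M. Besta, F. Vella, T. Hoefler. Scaling betweenness centrality using communication-efficient sparse matrix multiplication. SC 2017. arXiv:1609.07008.

[2] U. Brandes. A faster algorithm for betweenness centrality. *J. Math. Sociology* 25, 2001.

[3] J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. STOC 1981.

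[4] D. Irony, S. Toledo, A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *J. Parallel Distrib. Comput.* 64, 2004.

[5] G. Greiner, R. Jacob. The I/O complexity of sparse matrix dense matrix multiplication. LATIN 2010.

[6] G. Ballard, A. Buluç, J. Demmel, L. Grigori, B. Lipshitz, O. Schwartz, S. Toledo. Communication optimal parallel multiplication of sparse random matrices. SPAA 2013.

[7] G. Dinh, V. Goyal, R. Kimmerer, J. Demmel, Z. Zhang. Information-theoretic communication lower bounds for sparse matrix multiplication. arXiv:2611.40250, 2026.

[8] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[9] A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11, 1982.

[10] K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. *J. Comput. Syst. Sci.* 43, 1991.

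[11] P. Beame, M. Tompa, P. Yan. Communication-space tradeoffs for unrestricted protocols. *SIAM J. Comput.* 23, 1994.

[12] G. Pandurangan, P. Robinson, M. Scquizzato. On the distributed complexity of large-scale graph computations. arXiv:1602.08481.

[13] S. Garg, S. He, Y. Li, P. A. Papakonstantinou, X. Yang. Systematic data structure lower bounds via the query-with-sketch model. arXiv:2609.18024, 2026.

[14] Yu. V. Linnik. On the least prime in an arithmetic progression, I and II. *Mat. Sbornik* 15, 1944.

[15] A. Drucker, F. Kuhn, R. Oshman. On the power of the congested clique model. PODC 2014.
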